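# The cost of non-crossing in quantile regression when only some quantiles are linear

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A regression quantile attains the root-$n$ rate if the linear model holds at its own level, whatever the shape of the other quantiles. It is shown that, in the minimax sense, no estimator consisting of non-crossing planes can in general retain this property when the linear levels are unknown. For log-concave designs, and conditional densities bounded above and below with ratio $\kappa$, the minimax risk is bounded on both sides in terms of a geometric effective sample size. With Gaussian covariates of fixed dimension, and crossing forbidden only at the observed points, the optimal rate is $n^{-2\kappa/(1+\kappa)^2+o(1)}$. With uniform covariates on a cube, the worst-case error over the cube does not tend to zero once the dimension exceeds an explicit multiple of $\log n$. Suppose instead that the conditional density is only bounded below, and that the design density is bounded above and below. The rate on a $p$-dimensional polytope is then $n^{-1/2}$ for $p=1$, $(n^{-1}\log\log n)^{1/2}$ for $p=2$ and $n^{-1/p}$ for $p\ge3$. On a ball it is $n^{-2/(p+3)}$ up to logarithmic factors. The estimators attaining these rates use the density bounds.

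*Some key words:* Crossing quantile curves; Halfspace depth; Minimax rate; Misspecification; Quantile regression.

## 1. INTRODUCTION

Much of the appeal of quantile regression (Koenker and Bassett, 1978) lies in its local character. A linear conditional median can be estimated at the root-$n$ rate even if every other quantile is curved. The drawback of fitting one level at a time is that the fitted planes may cross, and then they describe no distribution.

Bondell, Reich and Wang (2010) removed crossing by fitting the levels jointly under order constraints on a polytope. They proved that this costs nothing asymptotically when the quantiles are all linear and the spacing of the levels is of larger order than $n^{-1/2}$. In their §4·3 they also simulated a model in which only the median is linear, and recommended adding further levels to stabilize the fit. This raises a question that their theorem leaves open. Can a single non-crossing family of planes be as accurate as classical quantile regression at every level where the linear model happens to hold?

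To see the difficulty, consider $y=\sigma(x)\xi$, where $\xi$ has median zero and the scale $\sigma$ is linear over the bulk of the design but levels off at its edge. The median is linear, and an upper quantile bends near the edge. Shifting the responses near the edge gives a second model, in which the upper quantile is linear and the median bends. If the two straight lines cross, a non-crossing estimator must give up one of them. Only the few observations near the edge indicate which.

Many other remedies for crossing are available. He (1997) imposed a location-scale structure, Wu and Liu (2009) fitted the levels sequentially, and Neocleous and Portnoy (2008) interpolated between regression quantiles. Yang and Tokdar (2017) parameterized non-crossing planes over general convex domains. Szendrei, Bhattacharjee and Schaffer (2024) interpreted the constraints as fused shrinkage, and Ando, Hoshino and Tsay (2026) treated vector autoregressions. Under misspecification, Angrist, Chernozhukov and Fernández-Val (2006) and Carlier, Chernozhukov and Galichon (2017) described what is being estimated. The rearrangement of Chernozhukov, Fernández-Val and Galichon (2010) does not increase the error integrated over levels, but it gives up linearity and does not protect an individual level. To my knowledge, no lower bound has been given for the cost of non-crossing at a correctly specified level.

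In this paper that cost is determined, and is shown to be a power of $n$ in standard designs. Corrections of an arbitrary preliminary fit are also constructed, whose error at one level is unaffected by misspecification at the others.

## 2. NON-CROSSING UNDER PARTIAL LINEARITY

### 2·1. *The estimation problem*

Let $(x_i,y_i)$, $i=1,\ldots,n$, be independent with common law $P$, and let $x_i$ have distribution $\mu$ on $\mathbb R^p$. Write $Q_t(x)$ for the conditional $t$th quantile. A plane is an affine function $\ell(x)=z^T\beta$, where $z=(1,x^T)^T$. Let $\mathcal D\subset\mathbb R^p$ be compact, and put $\|h\|=\sup_{\mathcal D}|h|$.

Fix $0<\varepsilon\le1/8$ and let $T=[2\varepsilon,1-2\varepsilon]$. For $1<\kappa\le\infty$, let $\mathcal P_\kappa$ consist of the laws with design $\mu$ such that, on $\mathcal D$ and on the support of $\mu$,

$$
(t-s)/\kappa\le Q_t(x)-Q_s(x)\le t-s\qquad(\varepsilon\le s\le t\le1-\varepsilon). \tag{1}
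$$

After rescaling the response, this expresses the density bound $a\le f\le b$ of Bondell et al. (2010), with $\kappa=b/a$. A level $\tau\in T$ is called linear if $Q_\tau$ is a plane.

An estimator is a measurable family of planes $(\hat\ell_t:t\in T)$. It is non-crossing if, for every sample, $\hat\ell_s\le\hat\ell_t$ on $\mathcal D$ whenever $s\le t$. The object of study is

$$
R_n=\inf_{\hat\ell\ \text{non-crossing}}\ \sup_{P\in\mathcal P_\kappa}\ \sup_{\tau\ \text{linear}}E\min(1,\|\hat\ell_\tau-Q_\tau\|).
$$

The estimator is not told which levels are linear. If one level were designated in advance, it could simply be fitted first. The loss concerns the whole plane, since slopes alone can be preserved by moving the intercepts.

The benchmark is the following standard bound, in which $\|\cdot\|_r$ is the norm of $L_r(\mu)$.

PROPOSITION 1. *Suppose that $\|\ell\|_4\le M\|\ell\|_2<\infty$ for all planes. If $P\in\mathcal P_\infty$ and $\tau$ is linear, the classical regression quantile $\tilde\ell_\tau$ satisfies*
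$$\mathrm{pr}(\|\tilde\ell_\tau-Q_\tau\|_2>r)\le Cp/(nr^2)\qquad(0<r\le1),$$
*where $C$ depends only on $M$ and $\varepsilon$.*

For log-concave designs $M$ is an absolute constant. The jointly constrained estimator has no such guarantee.

PROPOSITION 2. *Let $\mu$ be uniform on $\mathcal D=[0,1]$. There is a $P\in\mathcal P_{100}$ with linear median for which the estimator of Bondell et al. (2010), fitted at levels $1/2$ and $3/4$ with any fixed positive weights, is inconsistent for the median.*

### 2·2. *Minimax rates*

For finite $\kappa$, define

$$
m(\kappa)=\inf\big[\mu\{x:g(x)\notin[1,\kappa]\}:\ g\text{ is a plane and }\min_{\mathcal D}g\le0\big]. \tag{2}
$$

Here $g$ represents the rescaled gap between two candidate planes that fail to be strictly ordered on $\mathcal D$. Where $1\le g\le\kappa$, both candidates are compatible with (1). Thus $nm(\kappa)$ is the number of observations available to decide between them in the worst case. The following theorem shows that it takes the place of the sample size.

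THEOREM 1. *Let $1<\kappa_1<\kappa<\kappa_2<\infty$ and $n\ge2$. If $\mu$ has a log-concave density, then*

$$
c\{1+nm(\kappa_1)\}^{-1/2}\le R_n\le C\left\{\frac{p\log n}{nm(\kappa_2)}\right\}^{1/2},
$$

*where $c,C>0$ depend only on $\varepsilon,\kappa_1,\kappa,\kappa_2$. The upper bound holds for every $\mu$.*

Suppose that $\mathcal D$ is a convex body, and that $\mu$ and $\mathcal D$ are symmetric about the origin. With $\rho=(\kappa-1)/(\kappa+1)$, it is shown in the Appendix that

$$
\pi(\rho)\le m(\kappa)\le2\pi(\rho),\qquad \pi(\rho)=\inf_{\theta\ne0}\mu\{x:\theta^Tx>\rho\max_{v\in\mathcal D}\theta^Tv\}. \tag{3}
$$

The cost is therefore governed by the halfspace depth of the shrunken domain $\rho\mathcal D$. This gives exact exponents for the two most familiar designs.

COROLLARY 1. *Let $\mu=N(0,I_p)$, with $p$ and $1<\kappa<\infty$ fixed. In both the constraint and the loss, take $\mathcal D$ to be the convex hull of $x_1,\ldots,x_n$. Then*
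$$R_n=n^{-2\kappa/(1+\kappa)^2+o(1)}.$$

COROLLARY 2. *Let $\mu$ be uniform on $\mathcal D=[-1,1]^p$, fix $1<\kappa<\infty$, and let $p/\log n\to\gamma\in[0,\infty]$. Put $I(\rho)=\sup_{\lambda>0}\{\lambda\rho-\log(\lambda^{-1}\sinh\lambda)\}$. If $\gamma I(\rho)<1$, then*
$$R_n=n^{-\{1-\gamma I(\rho)\}/2+o(1)}.$$
*If $\gamma I(\rho)>1$, then $\liminf R_n>0$.*

By Proposition 1, the classical estimator has risk $O\{(n^{-1}\log n)^{1/2}\}$ in the first setting and $O(pn^{-1/2})$ in the second. In contrast, the exponent in Corollary 1 is below $1/2$ for every $\kappa>1$, even with one covariate. For $\kappa=4$ it is $8/25$. The polynomial exponents are unchanged under $L_2(\mu)$ loss, since the two norms differ by logarithmic factors in these regimes.

### 2·3. *Removing the crossing level by level*

The upper bound comes from moving each plane in proportion to its own lack of fit. Lack of fit is measured by residuals on subsets of the design, as in Davies and Kovac (2001) and He and Zhu (2003).

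Suppose that a set $H$ contains $N\ge1$ design points. Let $q_H(u,\ell)$ be the $\lceil uN\rceil$th smallest of the residuals $y_i-\ell(x_i)$ with $x_i\in H$, and let $A(w)=\max(w,w/\kappa)$. The pair $(t,\ell)$ is said to *pass on $H$ with tolerances $(d,e)$* if

$$
-A(t-u+e)-d\le q_H(u,\ell)\le A(u-t+e)+d\qquad\text{for all }u\in T. \tag{4}
$$

No pair passes on a set without design points. A halfspace means a set $\{g>0\}$, with $g$ a plane.

Let $\kappa<\kappa_2<\infty$. With $C_0$ the absolute constant of Lemma A1, put

$$
e_n=\left\{\frac{2C_0p\log n}{nm(\kappa_2)}\right\}^{1/2},\qquad L=\frac{2\kappa(\kappa_2+1)}{\kappa_2-\kappa}.
$$

Given preliminary planes $\tilde\ell_t$ at finitely many levels in $T$, proceed as follows.

1. Let $d_t$ be the least $d\ge e_n$ such that $(t,\tilde\ell_t)$ passes with tolerances $(d,e_n)$ on every halfspace of probability at least $m(\kappa_2)/2$. If one of these contains no design point, return the zero plane at all levels.
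2. Visit the levels in increasing order of $d_t$. Keep $t$ if $|t-s|\ge L(d_s+d_t)$ for every level $s$ already kept.
3. Obtain $\hat\ell_t$ by interpolating the kept planes linearly in $t$, with constant extension at the ends.

THEOREM 2. *Suppose that $n\ge2$ and $e_n\le\varepsilon$. The family $\hat\ell$ is non-crossing. Let $b_t=\max_i|\tilde\ell_t(x_i)-Q_t(x_i)|$. For every $P\in\mathcal P_\kappa$, with probability at least $1-1/n$, all the given levels satisfy*
$$\|\hat\ell_t-\tilde\ell_t\|\le4L(L+1)(b_t+e_n),$$
*and $\hat\ell_t=\tilde\ell_t$ if no other given level is within $2L(b_t+e_n)$ of $t$.*

The preliminary planes may depend on the data in any way, and no quantile need be linear.

For example, take classical regression quantiles and a fixed, bounded, nondegenerate design with $m(\kappa_2)>0$. If the spacing of the levels is of larger order than $(n^{-1}\log n)^{1/2}$, the estimate at a given linear level is unchanged with probability tending to one. The conclusion of Theorem 1 of Bondell et al. (2010) then holds at that level, without linearity elsewhere. The cost in Theorem 1 above arises when levels are as close as about $\{nm(\kappa)\}^{-1/2}$. In Corollary 1 this is far wider than $n^{-1/2}$, and in the last case of Corollary 2 two fixed levels suffice.

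## 3. EXTENSION TO UNBOUNDED DENSITIES

### 3·1. *Polytopes*

Proposition 1 needs no upper bound on the conditional density, so it allows the scale of the response to approach zero. This section takes $\kappa=\infty$. The dimension is fixed, and $\mu$ is supported on the convex body $\mathcal D$ with a density bounded away from zero and infinity. Constants may depend on $\mathcal D$, $\mu$ and $\varepsilon$, but not on the number of levels.

Let $\mathcal D$ be a polytope. For each vertex $v$ and integer $k\ge2$, let $H_{vk}=v+2^{-k}(\mathcal D-v)$. Given preliminary planes at finitely many levels in $T$, let $d_t$ be the least $d\in\{1/n,2/n,\ldots\}$ such that $(t,\tilde\ell_t)$ passes on $H_{vk}$ with tolerances $\{d,\min(\varepsilon,2^kd)\}$ whenever $k=2$ or $2^kd\le\varepsilon$. Define $\hat\ell$ as a solution of the linear program

$$
\text{minimize }\max_t\|\ell_t-\tilde\ell_t\|/d_t\quad\text{subject to }\ell_s(v)\le\ell_t(v)\text{ for all }s<t\text{ and all vertices }v. \tag{5}
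$$

If some $H_{v2}$ contains no design point, return zero. The constraints are those of Bondell et al. (2010); only the objective differs. Put

$$
r_n=\begin{cases}n^{-1/2},&p=1,\\ (n^{-1}\log\log n)^{1/2},&p=2,\\ n^{-1/p},&p\ge3.\end{cases}
$$

THEOREM 3. *Let $\mathcal D$ be a polytope, under the conditions of this section, and let $n$ be sufficiently large.*

*(i) For every $P\in\mathcal P_\infty$ there is a random variable $W\ge0$ with $E(W)\le Cr_n$ such that, when $W<\varepsilon/4$, the solution of (5) satisfies*
$$\|\hat\ell_t-Q_t\|\le C(\|\tilde\ell_t-Q_t\|+W+n^{-1})$$
*at every given level, linear or not.*

*(ii) The minimax risk satisfies $cr_n\le R_n\le Cr_n$. The lower bound holds even if crossing is forbidden only at the design points.*

Thus non-crossing preserves the root-$n$ rate only for one covariate. For $p\ge3$ the lower bound uses just the median and the upper quartile. For $p=2$, conflicts between levels can occur at about $\log n$ scales, and the iterated logarithm arises as it does in adaptive testing (Spokoiny, 1996).

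### 3·2. *Balls*

The proof of Theorem 3 shows that, on a polytope, planes that are pairwise almost ordered are comparably close to an ordered family. On a ball this fails. The point of crossing can travel along the boundary as the level increases, so that small violations accumulate. The resulting lower bound uses a continuum of levels.

THEOREM 4. *Let $\mathcal D$ be the Euclidean unit ball with $p\ge2$, under the conditions of this section. For sufficiently large $n$,*
$$c(n\log n)^{-2/(p+3)}\le R_n\le C(n^{-1}\log n)^{2/(p+3)}.$$

All these rates are worst-case statements, and do not conflict with the gains observed when every quantile is linear. The estimators use the bounds in (1). Those of Theorems 1, 2 and 4 also use $\mu$ and search over halfspaces, and no claim is made about their computational efficiency.

## APPENDIX

### *Two lemmas*

Write $y_i=Q_{U_i}(x_i)$, with the $U_i$ independent, uniform and independent of the design. Let $K_H$ be the Kolmogorov distance between the uniform distribution and the empirical distribution of $\{U_i:x_i\in H\}$, with $K_H=1$ if this set is empty. Given the design, if $H$ contains $N$ points, then (Massart, 1990)

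$$\mathrm{pr}(K_H>u)\le2\exp(-2Nu^2). \tag{A1}$$

LEMMA A1. *There is an absolute constant $C_0\ge2$ with the following property for $n\ge2$. With probability at least $1-1/n$, every halfspace with $e_H=[C_0p\log n/\{n\mu(H)\}]^{1/2}\le\varepsilon$ satisfies $K_H<e_H$.*

*Proof.* Halfspaces cut out at most $(n+1)^{p+1}$ subsets of $n$ points. Let $\mu_n$ be the empirical design distribution. By the relative deviation inequality (Anthony and Shawe-Taylor, 1993), the probability that $\mu(H)-\mu_n(H)>u\mu(H)^{1/2}$ for some halfspace is at most $4(2n+1)^{p+1}\exp(-nu^2/4)$.

Take $u^2=C_0p\log n/(4n)$. For large $C_0$, with probability at least $1-1/(2n)$, each halfspace in question contains at least $n\mu(H)/2$ points. Now apply (A1) and a union bound over the subsets. ∎

LEMMA A2. *(a) Let $P\in\mathcal P_\kappa$ and $t\in T$. If $K_H<e\le\varepsilon$ and $|\ell-Q_t|\le d$ at the design points, then $(t,\ell)$ passes on $H$ with tolerances $(d,e)$.*

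*(b) Let $s,t\in T$ with $\Delta=t-s\ge0$. Suppose that $(s,\ell)$ and $(t,\ell')$ pass on $H$ with positive tolerances $(d,e)$ and $(d',e')$. Then $g=\ell'-\ell$ satisfies*
$$\min_{x_i\in H}g(x_i)\le\Delta+e+e'+d+d',\qquad \max_{x_i\in H}g(x_i)\ge-A(e+e'-\Delta)-d-d'.$$

*Proof.* (a) Condition (1) gives $Q_u-Q_{u'}\le A(u-u')$ for $u,u'\in[\varepsilon,1-\varepsilon]$. More than $uN$ of the points in $H$ have $U_i\le u+e$, and their residuals are at most $A(u+e-t)+d$. Fewer than $uN$ have $U_i\le u-e$, and all other residuals are at least $-A(t-u+e)-d$.

(b) The difference $q_H(u,\ell)-q_H(u,\ell')$ lies between the minimum and the maximum in the statement. Apply (4) to both terms with $u=s+\Delta e/(e+e')$. For the second inequality, note that $s-u+e$ and $u-t+e'$ have the same sign and sum to $e+e'-\Delta$. ∎

Part (b) is deterministic, and so applies to misspecified levels.

### *Proof of Proposition 1*

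Let $M_n(h)$ be the average check loss of $Q_\tau+h$ minus that of $Q_\tau$. By (1), $EM_n(h)\ge\int\min(h^2,\varepsilon|h|)\,d\mu/2$. For a plane with $\|h\|_2=r\le1$, the Paley–Zygmund inequality bounds this below by $cr^2$. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give
$$E\sup_{\|h\|_2\le r}|M_n(h)-EM_n(h)|^2\le Cr^2p/n.$$
If $\|\tilde\ell_\tau-Q_\tau\|_2>r$, convexity yields a plane with $\|h\|_2=r$ and $M_n(h)\le0$. Markov's inequality completes the proof.

### *Proof of Proposition 2*

Let $y=\sigma(x)(U-1/2)$, with $\sigma=1/100$ on $[0,2/3]$ and $\sigma=1$ elsewhere. The population objective is convex, differentiable and coercive, and the empirical objective converges to it locally uniformly. It therefore suffices to show that no constrained population minimizer has the form $(0,\ell)$.

Suppose that one does, so that $\ell\ge0$. Adding a common plane to both components preserves the constraint, and the median loss has zero gradient at zero. Hence the upper quartile loss has zero gradient at $\ell$. With $\nu=\min(\ell/\sigma,1/2)$, this means
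$$\int_0^1\nu\,dx=1/4,\qquad\int_0^1x\nu\,dx=1/8.$$
Now $\ell(x)\ge\|\ell\|\min(x,1-x)$. If $\|\ell\|\ge1/25$, then $\nu=1/2$ on $[1/8,2/3]$, contradicting the first equation. Thus $\nu\le1/25$ on $(2/3,1]$. On $[0,2/3]$ the function $\nu$ is nonnegative and concave, so its centroid there is at most $4/9$. It follows that $\int x\nu\,dx\le1/9+1/75<1/8$, a contradiction.

### *Proof of Theorem 2*

Let $s\le t$, $\Delta=t-s$, $g=\tilde\ell_t-\tilde\ell_s$ and $w=2(d_s+d_t)$. Put $\alpha=\Delta/\kappa-w$ and $\alpha'=\Delta+w$. By Lemma A2(b), each of the halfspaces $\{g<\alpha\}$ and $\{g>\alpha'\}$ has probability less than $m(\kappa_2)/2$.

Compose $g$ with either affine map of $[\alpha,\alpha']$ onto $[1,\kappa_2]$. By (2), both resulting planes are positive on $\mathcal D$. Hence, on $\mathcal D$,
$$\kappa_2\alpha-\alpha'<(\kappa_2-1)g<\kappa_2\alpha'-\alpha.$$
The left side is $(\kappa_2/\kappa-1)\Delta-(\kappa_2+1)w$. The definition of $L$ therefore gives

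$$
\|g\|\le L(\Delta+d_s+d_t),\qquad g\ge0\text{ on }\mathcal D\ \text{ if }\ \Delta\ge L(d_s+d_t). \tag{A2}
$$

The kept planes are thus ordered, and $t\mapsto\hat\ell_t$ is Lipschitz with constant $L+1$.

For each given $t$ there is a kept $s$ with $d_s\le d_t$ and $|t-s|\le2Ld_t$. Consequently
$$\|\hat\ell_t-\tilde\ell_t\|\le\|\hat\ell_t-\hat\ell_s\|+\|\tilde\ell_s-\tilde\ell_t\|\le4L(L+1)d_t.$$
Also $s=t$ if no other level is within $2Ld_t$. On the event of Lemma A1, Lemma A2(a) gives $d_t\le\max(b_t,e_n)$.

### *Proof of Theorem 1*

*Upper bound.* The bound is trivial if $e_n>\varepsilon$. Otherwise take a grid in $T$ of mesh at most $1/n$, containing the endpoints. At each grid level, let $\tilde\ell_t$ be the first plane with rational coefficients, in a fixed enumeration, for which $d_t=e_n$. Take zero if there is none.

Let $\tau$ be linear, and let $t$ be a grid level within $1/n$ of it. Then $|Q_t-Q_\tau|\le1/n\le e_n/2$. On the event of Lemma A1, $Q_\tau$ and all sufficiently close planes pass the tests at level $t$ with $d=e_n$. Hence $d_t=e_n$. The argument for (A2), applied to two planes at the same level, gives $\|\tilde\ell_t-Q_\tau\|\le2Le_n$. The preceding proof then yields $\|\hat\ell_\tau-Q_\tau\|\le Ce_n$ with probability at least $1-1/n$.

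*Lower bound.* Put $m'=m(\kappa_1)+1/n$. There are a plane $g$ and a point $v\in\mathcal D$ such that

$$g(v)\le0,\qquad\int\mathrm{dist}(g,[1,\kappa_1])^2d\mu\le Cm'. \tag{A3}$$

Indeed, if $m'>1/3$, take $g=0$. Otherwise choose $g$ in (2) with $\mu(g\notin[1,\kappa_1])\le m'$. The law of $g$ is log-concave. Borell's (1974) lemma states that, if an interval has probability $\vartheta>1/2$ under such a law, then its dilation by $u\ge1$ about its centre omits probability at most $\vartheta\{(1-\vartheta)/\vartheta\}^{(u+1)/2}$. Here this is at most $m'2^{-(u-1)/2}$, and integration gives (A3).

Define $c_0\in(0,1)$ by $(\kappa_1-c_0)/(1-c_0)=\kappa$, and put $h=(g-c_0)/(\kappa_1-c_0)$. Let $\sigma(x)$ be the point of $[1/\kappa,1]$ nearest to $h(x)$. Then $h(v)\le-c_0/\kappa_1$ and $\int(h-\sigma)^2d\mu\le Cm'$.

Let $\xi$ be independent of $x$, with density $\phi(y)=\exp\{-(|y|-1/2+\varepsilon)_+/\varepsilon\}$. Its $u$th quantile is $u-1/2$ for $u\in[\varepsilon,1-\varepsilon]$. For $0<\Delta\le1/4$, consider
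$$P_0:\ y=\sigma(x)\xi,\qquad P_1:\ y=\sigma(x)\xi+\Delta\{h(x)-\sigma(x)\}.$$
Both laws belong to $\mathcal P_\kappa$. Under $P_0$, $Q_{1/2}=0$, and under $P_1$, $Q_{1/2+\Delta}=\Delta h$.

Since $\log\phi$ is Lipschitz with constant $1/\varepsilon$,
$$\int(dP_0^{1/2}-dP_1^{1/2})^2\le\frac{\kappa^2\Delta^2}{4\varepsilon^2}\int(h-\sigma)^2d\mu\le C\Delta^2m'.$$
Take $\Delta=c(nm')^{-1/2}$ with $c$ small. The total variation distance between $P_0^n$ and $P_1^n$ is then at most $1/2$. Non-crossing at $v$ implies
$$|\hat\ell_{1/2}(v)|+|\hat\ell_{1/2+\Delta}(v)-\Delta h(v)|\ge c_0\Delta/\kappa_1.$$
Integrating against $\min(dP_0^n,dP_1^n)$ shows that the two risks sum to at least $c_0\Delta/(2\kappa_1)$.

### *Proof of (3) and Corollaries 1 and 2*

Let $g=\alpha+\theta^Tx$ be a nonconstant plane in (2). By symmetry $\alpha\le S$, where $S=\max_{\mathcal D}\theta^Tv$. If $\alpha\le(\kappa+1)/2$, then $g<1$ on $\{\theta^Tx<-\rho S\}$. Otherwise $g>\kappa$ on $\{\theta^Tx>\rho S\}$. Constant planes contribute probability one. This proves the first inequality in (3). The choice $g=(\kappa+1)(1+\theta^Tx/S)/2$ proves the second. Below, $\rho_j=(\kappa_j-1)/(\kappa_j+1)$.

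For the lower bound in Corollary 1, fix $0<u<1$ and take
$$g(x)=(\kappa_1+1)\big[1+x^{(1)}/\{u(2\log n)^{1/2}\}\big]/2,$$
where $x^{(1)}$ is the first coordinate. The integral bound in (A3) holds with $m'=n^{-\rho_1^2u^2+o(1)}$. With probability tending to one, $g(v)\le0$ at some design point $v$. The preceding argument, restricted to that event, gives $R_n\ge n^{-(1-\rho_1^2u^2)/2+o(1)}$.

For the upper bound, fix $J$ and put $u_k=1+k/J$. Use the estimator of Theorem 1 for the smallest centred ball of radius $u_k(2\log n)^{1/2}$, $1\le k\le J$, that contains the design. Use zero if there is none. Ball $k$ is chosen with probability at most $n^{1-u_{k-1}^2+o(1)}$. By (3), its truncated loss is at most $n^{-(1-\rho_2^2u_k^2)/2+o(1)}$ outside an event of probability $1/n$. Summing over $k$ gives
$$R_n\le n^{-(1-\rho_2^2)/2+2/J+o(1)}.$$
Let $u\to1$, $J\to\infty$ and $\kappa_1,\kappa_2\to\kappa$, and note that $(1-\rho^2)/2=2\kappa/(1+\kappa)^2$.

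For Corollary 2, $S=\sum_j|\theta_j|$. Among convex combinations of independent variables with a common symmetric log-concave density, equal weights minimize each upper tail probability at a positive threshold (Proschan, 1965). Hence $\pi(\rho)=\mu(p^{-1}\sum_jx^{(j)}>\rho)$. By Cramér's theorem this is $\exp\{-pI(\rho)+o(p)\}$ as $p\to\infty$. It is also at least $\{(1-\rho)/2\}^p$, which covers $\gamma=0$. Apply Theorem 1 and the continuity of $I$.

### *Proof of Theorem 3*

LEMMA A3. *For each full-dimensional polytope $\mathcal D$ there is a constant $C_{\mathcal D}$ with the following property. Suppose that planes $\ell_1,\ldots,\ell_q$ and numbers $d_j\ge0$ satisfy $\ell_j-\ell_k\le d_j+d_k$ on $\mathcal D$ for $j<k$. Then there are planes $\ell_1'\le\cdots\le\ell_q'$ on $\mathcal D$ with $\|\ell_j'-\ell_j\|\le C_{\mathcal D}d_j$ for all $j$.*

*Proof.* Let $\mathcal K$ be the cone generated by the vectors $z_v=(1,v^T)^T$, with $v$ a vertex. A triangulation of $\mathcal D$ without new vertices gives continuous, piecewise linear functions $\lambda_v:\mathcal K\to[0,\infty)$ with $\sum_v\lambda_v(w)z_v=w$. Since $\mathcal K$ is convex, for some $C_{\mathcal D}$,
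$$\sum_v|\lambda_v(w)-\lambda_v(w')|\le C_{\mathcal D}\|w-w'\|_*,$$
where $\|\cdot\|_*$ is dual to the norm $\|\cdot\|$ on coefficient vectors.

Suppose that the conclusion fails. The possible vectors of increments $(\ell'_{j+1}-\ell'_j)_j$ then form a compact convex set disjoint from the closed cone of nonnegative increments. Separation gives $w_1,\ldots,w_{q-1}\in\mathcal K$ such that, with $w_0=w_q=0$ and $\ell_j=z^T\beta_j$,

$$
\sum_{j<q}w_j^T(\beta_{j+1}-\beta_j)+C_{\mathcal D}\sum_{j\le q}d_j\|w_j-w_{j-1}\|_*<0. \tag{A4}
$$

At each vertex, the sequence $\max_{i\le j}\{\ell_i(v)-d_i\}$ is nondecreasing and within $d_j$ of $\ell_j(v)$. Summation by parts therefore gives
$$\sum_{j<q}\lambda_v(w_j)\{\ell_{j+1}(v)-\ell_j(v)\}\ge-\sum_{j\le q}d_j|\lambda_v(w_j)-\lambda_v(w_{j-1})|.$$
Summing over $v$ contradicts (A4). ∎

*Part (i).* Let $s\le t$, $\Delta=t-s$, $w=d_s+d_t$ and $g=\tilde\ell_t-\tilde\ell_s$. Let $g$ attain its minimum $-\delta$ at a vertex $v$, and its maximum $V-\delta$ at a vertex $v'$. Then $g\le-\delta+2^{-k}V$ on $H_{vk}$, and $g\ge3V/4-\delta$ on $H_{v'2}$. Lemma A2(b), with $k=2$, gives
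$$3V/4-\delta\le\Delta+5w,\qquad\delta-V/4\le5w.$$
Thus $V\le2\Delta+20w$ and $\delta\le\Delta/2+10w$.

If $\Delta\le4w/\varepsilon$, it follows that $\delta\le4w/\varepsilon$. Otherwise $V\le3\Delta$, and the largest $k$ with $2^kw\le\varepsilon\Delta$ is at least two. Both pairs pass on $H_{vk}$, with $e+e'=2^kw\le\Delta$. Lemma A2(b) gives $\delta\le w+2^{-k}V\le w+6w/\varepsilon$. In either case,

$$\tilde\ell_s-\tilde\ell_t\le7(d_s+d_t)/\varepsilon\quad\text{on }\mathcal D. \tag{A5}$$

By Lemma A3, the solution of (5) satisfies $\|\hat\ell_t-\tilde\ell_t\|\le Cd_t$.

Put $W=\sup_{v,\,k\ge2}2^{-k}K_{H_{vk}}$. If $W<\varepsilon/4$, Lemma A2(a) gives $d_t\le\max(W,\|\tilde\ell_t-Q_t\|)+1/n$. It remains to bound $E(W)$.

Since $\mu(H_{vk})\ge c2^{-kp}$, averaging (A1) over the binomial count gives $\mathrm{pr}(K_{H_{vk}}>u)\le2\exp(-cn2^{-kp}u^2)$ for $0<u<1$. Hence
$$\mathrm{pr}(W>r)\le C\sum_{k\ge2:\,2^kr<1}\exp\{-cn2^{k(2-p)}r^2\}.$$
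For $p=2$ and $r\ge n^{-1/2}$, this is at most $C\log n\exp(-cnr^2)$. For $p\ne2$, it is at most $C\sum_{j\ge0}\exp\{-c2^jnr^{\max(p,2)}\}$, counting from the smallest $k$ if $p=1$ and from the largest if $p\ge3$. Integration gives $E(W)\le Cr_n$.

*Part (ii), upper bound.* Use the grid from the proof of Theorem 1. Choose each $\tilde\ell_t$ to minimize $d_t$ among planes with rational coefficients, and extend the solution of (5) to $T$ as a step function.

Let $\tau$ be linear and let $t$ be the corresponding grid level. When $W<\varepsilon/4$, both $\tilde\ell_t$ and $Q_\tau$ pass the tests at level $t$ for some $d\le W+3/n$. The argument for (A5), applied in both directions at this level, gives $\|\tilde\ell_t-Q_\tau\|\le C(W+1/n)$. The same bound follows for $\|\hat\ell_\tau-Q_\tau\|$. When $W\ge\varepsilon/4$, the truncated loss is at most $4W/\varepsilon$. Take expectations.

*A change of measure.* Suppose that $P_0$ has conditional quantile functions that are strictly increasing and Lipschitz with constant $1/4$ on $(0,1)$. Let $t\in[1/4,3/4]$, and let $\ell$ be a plane with
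$$P_0\{y\le\ell(x)\mid x\}=t+\nu(x)\in[1/8,7/8].$$
Multiply the conditional law by $t/(t+\nu)$ below $\ell(x)$, and by $(1-t)/(1-t-\nu)$ above it. Both factors exceed $1/4$, so the new law belongs to $\mathcal P_\infty$ and has $Q_t=\ell$. Its likelihood ratio $1+\chi$ satisfies

$$E_0(\chi\mid x)=0,\qquad|\chi|\le8|\nu|,\qquad E_0(\chi^2\mid x)\le10\nu^2. \tag{A6}$$

*Part (ii), lower bound.* Choose a plane $\sigma$ with $0\le\sigma\le1/4$ on $\mathcal D$, vanishing there only at one vertex. Then $\mu(\sigma\le h)\asymp h^p$ for $0<h\le1/4$. For small $\delta>0$, define $P_0$ by
$$Q_{1/2+s}(x)=\begin{cases}s/4,&s\le0,\\ \max\{s\sigma(x)-\delta,\ s\delta\},&s>0.\end{cases}$$
Its median is zero.

For $\delta\le\Delta\le1/4$, apply the change of measure at level $1/2+\Delta$ with $\ell_\Delta=\Delta\sigma-\delta$, and call the result $P_\Delta$. Here $\nu$ vanishes unless $\sigma<2\delta/\Delta$. Also $Q_{1/2-4\delta}\le\ell_\Delta\le Q_{1/2+\Delta}$, so $|\nu|\le5\Delta$. By (A6) and the conditional Cauchy–Schwarz inequality,

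$$E_0(\chi_\Delta\chi_{\Delta'})\le C_1\Delta\Delta'\{\delta/\max(\Delta,\Delta')\}^p. \tag{A7}$$

Let $x_*$ be a design point minimizing $\sigma$, and put
$$G=\{\sigma(x_*)\le2\delta\},\qquad B=\{\hat\ell_{1/2}(x_*)\le-\delta/4\}.$$
On $B$, the error at the median under $P_0$ is at least $\delta/4$. On $G$, every $\ell_\Delta(x_*)$ is at most $-\delta/2$. Hence on $G\setminus B$, non-crossing at $x_*$ makes the error at level $1/2+\Delta$ under $P_\Delta$ at least $\delta/4$. It therefore suffices to find $\delta\asymp r_n$ and a mixture $\bar P$ of the laws $P_\Delta^n$ such that

$$P_0^n(B)+\bar P(G\setminus B)\ge c. \tag{A8}$$

For $p\ge3$, take $\delta=n^{-1/p}$ and $\bar P=P_{1/4}^n$. With probability bounded away from zero, $G$ occurs and exactly one design point has $\sigma<8\delta$. On this event the likelihood ratio exceeds $1/4$, which proves (A8).

For $p=1$, take $\Delta=\delta=cn^{-1/2}$ and $\bar P=P_\Delta^n$. Then $\mathrm{pr}(G)\to1$. For small $c$, (A7) bounds the total variation distance from $P_0^n$ by $1/2$, proving (A8).

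For $p=2$, let $J=\lfloor(\log_2n)/4\rfloor$ and $\delta^2=\log J/(2C_1n)$. Mix uniformly over $\Delta=2^{-k}$, $k=2,\ldots,J+1$. By (A7),
$$E_0(d\bar P/dP_0^n)^2\le J^{-2}\sum_{j,k}\exp(2^{-|j-k|-1}\log J)\to1.$$
Indeed, the terms with $|j-k|\le J^{1/4}$ contribute $O(J^{-1/4})$, and the other exponentials tend uniformly to one. The total variation distance thus tends to zero. Since $n\delta^2\to\infty$, also $\mathrm{pr}(G)\to1$, and (A8) follows.

### *Proof of Theorem 4*

*Upper bound.* Put $\zeta=(n^{-1}\log n)^{1/2}$ and $\eta=\zeta^{4/(p+3)}$, so that $\zeta=o(\eta)$. Call $(t,\ell)$ admissible if it passes with tolerances $(2/n,e_H)$ on every halfspace with $e_H\le\varepsilon$. For a unit vector $\omega$ and $0<h\le1/2$, the cap $H=\{\omega^Tx>1-h\}$ has probability at least $ch^{(p+1)/2}$. Thus $e_H\le C_2\zeta h^{-(p+1)/4}$.

Take admissible pairs at levels $s\le t$, and write the difference of their planes as $\alpha+\theta^Tx$. Apply Lemma A2(b) to the caps with $h=1/2$ in directions $\pm\theta$, using any direction if $\theta=0$. With $\Delta=t-s$, this gives $\alpha+|\theta|/2\le\Delta+C\zeta$ and $\alpha-|\theta|/2\ge-C\zeta$. Hence

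$$|\theta|\le\Delta+C\zeta,\qquad-C\zeta\le\alpha\le\Delta+C\zeta. \tag{A9}$$

Suppose that $\Delta\ge\eta$, so that $|\theta|\le2\Delta$ for large $n$. Use the cap in direction $-\theta$ with $h=\{C_2\zeta/(\varepsilon\Delta)\}^{4/(p+1)}$, which is at most $1/2$ for large $n$. It has $e_H\le\varepsilon\Delta$, so Lemma A2(b) gives $\alpha-(1-h)|\theta|\ge-4/n$. Moreover,
$$h=C\eta(\eta/\Delta^2)^{2/(p+1)}\le C(\eta+\eta^2/\Delta^2).$$
Therefore

$$|\theta|\le\alpha+C_3\eta\Delta+C_3\eta^2/\Delta. \tag{A10}$$

Among the levels of the earlier grid that have an admissible plane with rational coefficients, choose a maximal $\eta$-separated set. Return zero if it is empty. Write the chosen planes as $\alpha_t+\theta_t^Tx$, and put $a_t=\alpha_t+C_3\eta t$. Multiplying (A10) by $|\theta|$, and using $|\theta|\le2\Delta$ and $2ab\le a^2+b^2$, yields
$$|\theta_t-\theta_s|^2\le(a_t-a_s)^2+4C_3\eta^2.$$

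Let the $f_t$ be orthonormal vectors indexed by the chosen levels. The last inequality says that $\{a_t,(2C_3)^{1/2}\eta f_t\}\mapsto\theta_t$ is Lipschitz with constant one. By Kirszbraun's (1934) theorem, a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant. Restricting the extension to the points $(a,0)$ gives a function $\Theta$, Lipschitz with constant one, such that $|\Theta(a_t)-\theta_t|\le C\eta$.

Put $\bar a_t=\max_{s\le t}a_s$ over the chosen levels. By (A9), $0\le\bar a_t-a_t\le C\zeta$. The planes $\bar a_t+\Theta(\bar a_t)^Tx$ are ordered on the unit ball, and each is within $C\eta$ of the corresponding chosen plane. Assign to each level in $T$ the new plane at the nearest chosen level.

Let $\tau$ be linear. On the event of Lemma A1, $Q_\tau$ and all sufficiently close planes are admissible at a grid level within $1/n$ of $\tau$. The nearest chosen level is then within $\eta+1/n$ of $\tau$, and (A9) gives $\|\hat\ell_\tau-Q_\tau\|\le C\eta$.

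*Lower bound.* Now put $\eta=(n\log n)^{-2/(p+3)}$ and $b=3\eta^{1/2}$. With $\omega(s)=(\cos s,\sin s,0,\ldots,0)^T$, define
$$\ell_t(x)=z^T\beta_t=\frac18\int_{1/2}^t\{1-\eta-x^T\omega(s)\}\,ds.$$

First, every non-crossing family $\hat\ell_t=z^T\hat\beta_t$ satisfies

$$\int_{1/4}^{3/4}\min(1,\|\hat\ell_t-\ell_t\|)\,dt\ge c\eta. \tag{A11}$$

To see this, let $\psi$ be a smooth probability density supported in $(3/8,5/8)$, and put $w(t)=\psi(t)(1,\omega(t)^T)^T$. Non-crossing implies that $\hat\beta$ has bounded variation and $\int w^Td\hat\beta\ge0$. On the other hand, $\int w^Td\beta=-\eta/8$. Integration by parts gives $\int_{3/8}^{5/8}\|\hat\ell_t-\ell_t\|\,dt\ge c\eta$.

If the error exceeds one throughout $[1/4,3/8]$ or throughout $[5/8,3/4]$, then (A11) is immediate. Otherwise monotonicity and $\|\ell_t\|\le1/16$ bound the error by two on $[3/8,5/8]$, and (A11) again follows.

Next a law $P_0$ is constructed under which every $\ell_t$ is nearly a quantile. Let $(r,\varphi)$, with $-\pi<\varphi\le\pi$, be the polar coordinates of the first two components of $x$. Then
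$$8\,\partial_t\ell_t(x)=1-\eta-r\cos(t-\varphi).$$
If $r<1-\eta$, set $Q_t(x)=\ell_t(x)$. Otherwise replace $t\mapsto\ell_t(x)$ by its chord on $[\varphi-b,\varphi+b]$, and restrict the result to $0<t<1$.

For large $n$, eight times the slope of the chord is at least $1-\eta-b^{-1}\sin b>0$. For $t\in(0,1)$ outside that interval, $8\partial_t\ell_t\ge3\eta$. Thus $Q_t(x)$ is strictly increasing and Lipschitz with constant $1/4$, and defines a law $P_0$.

Fix $t\in[1/4,3/4]$, and apply the change of measure with $\ell_t$ to obtain $P_t$. The function $\nu$ vanishes unless $r\ge1-\eta$ and $|t-\varphi|<b$. These conditions imply $x^T\omega(t)\ge1-6\eta$, an event of probability at most $C\eta^{(p+1)/2}$. On the replaced interval $8\partial_t\ell_t\ge-\eta$, so under those conditions
$$Q_{\varphi-3b}(x)\le\ell_t(x)\le Q_{\varphi+3b}(x).$$
Hence $|\nu|\le4b$. By (A6), $|\chi|\le C\eta^{1/2}$ and $nE_0(\chi^2)\le C/\log n$.

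Let $Z=dP_t^n/dP_0^n$ and $k=\log n$. Since $k\sup|\chi|\to0$, Taylor expansion gives
$$E_0(Z^{-k})\le\exp\{Cnk^2E_0(\chi^2)\}\le n^{C_4}.$$
By Markov's inequality, $Z\ge\exp(-C_4-1)$ with $P_0^n$-probability at least $1-1/n$.

By (A11), some $t$ satisfies $E_0\min(1,\|\hat\ell_t-\ell_t\|)\ge c\eta$. Under $P_t$ this level is linear with quantile $\ell_t$, and its risk is at least $\exp(-C_4-1)(c\eta-1/n)$. Since $1/n=o(\eta)$, the proof is complete.
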